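# Global Convergence of Majorization-Minimization for the Weighted Integrated Sidelobe Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MWISL algorithm of Song, Babu, and Palomar designs unit-modulus sequences by decreasing the weighted integrated sidelobe level (WISL), and its limit points are known to be stationary. We prove that, from random phases, the unmodified algorithm converges with high probability to a *global* minimizer with zero WISL, provided that the weighted lags are not too numerous. For length $N$ and equal weights, any set of at most $cN/\log N$ lags in $[1,N/2]$ is allowed, which is optimal up to a logarithmic factor. A version for general weights and lags is also proved. The WISL contracts at every iteration, and in the equal-weight case reducing it by a factor $\epsilon$ takes $\Theta(N\log(1/\epsilon))$ iterations. A longer step, with the same cost per iteration, needs only $O(\log(1/\epsilon))$ iterations.

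## I. Introduction

Radar, sonar, and synchronization systems need constant-envelope sequences whose autocorrelation is small at the delays of interest. For a sequence with $|x_n|=1$, $n=1,\dots,N$, the aperiodic autocorrelations and the WISL are

$$
r_k=\sum_{n=1}^{N-k}\bar x_nx_{n+k}=\bar r_{-k},\qquad
f(x)=\sum_{k=1}^{N-1}w_k|r_k|^2, \tag{1}
$$

where $w_k\ge0$. A zero of $f$ is a sequence whose sidelobes vanish at all the weighted lags.

Stoica, He, and Li [2] approached this design problem with the WeCAN algorithm, which minimizes a related criterion. Song, Babu, and Palomar [1] treated $f$ itself by majorization-minimization (MM). They proved that every limit point of their MWISL algorithm is stationary [1, Theorem 9]. Later work developed other majorizers [3]–[5] and, for related criteria, Riemannian methods [6]. The convergence guarantees we know for these methods also concern stationarity. Algebraic constructions do give exact zeros, but typically for periodic correlations on an interval of lags [7]. In [1], a count of degrees of freedom and an experiment suggest that MWISL drives $f$ to zero when few lags are weighted. To our knowledge, this has not been proved.

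Two lines of work in nonconvex optimization are close to ours. Oymak and Soltanolkotabi [8] proved global convergence for nonlinear least squares when the Jacobian is well conditioned on a Euclidean ball around the initial point. With $K$ lags, the relevant ball here has radius of order $\sqrt K$, and worst-case perturbation bounds on it are useful only up to $K$ of order $\sqrt N$. For phase retrieval and related problems, [9], [10] instead show by induction that the iterates remain incoherent. We borrow that outline. Their leave-one-out argument uses independent random measurements, whereas (1) is a fixed polynomial.

In this paper, we prove global linear convergence of MWISL for $K$ up to order $N/\log N$. The argument has two halves. If an iterate depends on the initial point in a Lipschitz way, then symmetry and concentration force the next step to be small in a suitable operator norm. This smallness, in turn, preserves the Lipschitz dependence.

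Section II formulates the problem. Section III linearizes the update, and Section IV gives the concentration bounds. Section V contains the main theorem and a faster scheme, and Section VI concludes.

*Notation:* A bar denotes conjugation and $\circ$ the entrywise product. Powers and scalar functions of vectors act entrywise, and $j=\sqrt{-1}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Complex spaces are regarded as real Euclidean spaces with $\langle u,v\rangle=\operatorname{Re}(u^Hv)$. Lipschitz constants, derivatives, and standard Gaussian vectors refer to this structure. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only, and $O(t)$ may denote a vector of norm $\lesssim t$.

## II. Problem Formulation

### A. The MWISL Iteration

We minimize $f$ over $\mathcal C=\{x\in\mathbb C^N:|x_n|=1\text{ for all }n\}$. Put $w_{-k}=w_k$ and

$$
\Lambda=\{k:0<|k|<N,\ w_k>0\},\qquad n_k=N-|k|,\qquad \lambda_k=w_kn_k.
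$$

We assume $|\Lambda|=2K>0$. Scaling the weights does not change MWISL, so we normalize them by $\max_k\lambda_k=1$. Our result is expressed through

$$
\rho=\sum_{k\in\Lambda}\frac1{n_k},\qquad
\kappa=\frac1{\min_{k\in\Lambda}\lambda_k},\qquad
\nu=1+\log\kappa.
$$

Define normalized shifts by $(V_kx)_n=x_{n-k}/\sqrt{n_k}$, with entries outside $1,\dots,N$ read as zero. Let $A(x)$ be the matrix with columns $V_kx$, $k\in\Lambda$. For $a\in\mathbb C^\Lambda$ let $T(a)=\sum_ka_kV_k$, so that $T(a)x=A(x)a$. Since $\|V_k\|=n_k^{-1/2}$, we have $\sum_kV_kV_k^T\preceq\rho I$ and

$$
\|T(a)\|\le\sqrt\rho\,\|a\|,\qquad
\|T(a)x\|_\infty\le\sqrt\rho\,\|a\|\,\|x\|_\infty,\qquad
\|A(x)\|\le\sqrt\rho\,\|x\|. \tag{2}
$$

Set

$$
s(x)=A(x)^Hx,\qquad a(x)=\lambda\circ s(x),\qquad z(x)=T(a(x))x.
$$

Then $s_k=r_k/\sqrt{n_k}$, $2f=\langle s,\lambda\circ s\rangle$, and $\nabla f=2z$. The matrix $T(a(x))$ is the Toeplitz matrix $\mathbf R$ of [1], and the MWISL update [1, Algorithm 1] is

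$$
x^+=e^{j\arg y},\qquad y=(N+\lambda_u(x))x-z(x), \tag{3}
$$

where

$$
\lambda_u=\frac12\Big(\max_{m\text{ even}}\mu_m+\max_{m\text{ odd}}\mu_m\Big),\qquad
\mu_m=\sum_{k\in\Lambda}w_kr_ke^{-j\pi km/N}.
$$

The $\mu_m$ are real and have average zero over each parity class modulo $2N$. Also $w_k|r_k|\le1$. Hence $0\le\lambda_u\le2K$ and $\|z\|_\infty\le N-1$.

### B. Arbitrary Initial Points

The first assertion below is a routine application of [11]. The second shows that no global guarantee can hold for all initial points.

**Proposition 1.** *For all weights and initial points, the MWISL iterates converge to a single stationary point. Every $x\in\{-1,1\}^N$ is a fixed point, including the global maximizer $(1,\dots,1)$.*

*Proof:* The majorizer in [1, Section III-B] is, up to an additive constant, $u\mapsto-2\langle u,y\rangle$. Since $|y_n|\ge1$,

$$
f(x)-f(x^+)\ge\sum_n|y_n|\,|x_n^+-x_n|^2\ge\|x^+-x\|^2.
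$$

Both $y$ and $x^+$ are normal to $\mathcal C$ at $x^+$. Thus $f$ plus the indicator of $\mathcal C$ has, at $x^+$, the subgradient

$$
2(z(x^+)-z(x))+2(N+\lambda_u(x))(x-x^+).
$$

Its norm is at most a fixed multiple of $\|x^+-x\|$. For a semialgebraic function that is continuous on its compact domain, these two inequalities imply convergence of the whole sequence [11, Theorem 2.9]. The limit is stationary by [1, Theorem 9].

If $x$ is binary, then $z$ is real and $y_n$ has the sign of $x_n$, so $x^+=x$. ∎

It remains to determine which stationary point is reached from a random start, and how fast.

## III. Linearization of the MM Update

We analyze the iteration

$$
x^+=\exp\big(j\arg(x-\eta\,\theta(x)z(x))\big) \tag{4}
$$

in two cases:

- **MWISL:** $\eta=1/N$ and $\theta=N/(N+\lambda_u)$, which is exactly (3).
- **Constant step:** $1/N\le\eta\le1/2$ and $\theta=1$.

If an entry inside $\arg$ is zero, that entry of $x$ is left unchanged. Since $2K/N\le\rho$ and $\lambda_u$ is a $\sqrt\rho$-Lipschitz function of $a$, both cases satisfy

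$$
1-\rho\le\theta\le1,\qquad
|\theta(x)-\theta(x')|\le\frac{\sqrt\rho}{N}\|a(x)-a(x')\|. \tag{5}
$$

Let $P_xu=\frac12(u-x^2\circ\bar u)$. For $x\in\mathcal C$ this equals $jx\circ\operatorname{Im}(\bar x\circ u)$, the orthogonal projection onto the tangent space. Define $J_x$, $v$, and $q$ by

$$
J_x=P_xA(x),\qquad x^+=x-\eta v(x),\qquad v(x)=P_xz(x)+q(x).
$$

**Lemma 2.** *Let $\rho\le1$ and $\varepsilon\le1/2$. Suppose that $x,x'\in\mathcal C$ both satisfy $\|A(x)\|\le3$ and $\|T(a(x))\|+\|z(x)\|_\infty\le\varepsilon$. With $\Delta$ denoting the value at $x$ minus the value at $x'$,*

$$
\begin{aligned}
|q_n|&\lesssim(\rho+\varepsilon)|z_n|,\\
\|\Delta(P_xz)-J_x\Delta a\|&\le\varepsilon\|\Delta x\|,\\
\|\Delta q\|&\lesssim(\rho+\varepsilon)\big(\|\Delta a\|+\varepsilon\|\Delta x\|\big).
\end{aligned}
$$

*Proof:* Put $\chi(t)=(1-t)/|1-t|-1+j\operatorname{Im}t$. On $|t|\le1/2$, Taylor's theorem gives $|\chi(t)|\lesssim|t|^2$ and $\|D\chi(t)\|\lesssim|t|$. By (4),

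$$
q=(\theta-1)P_xz-\eta^{-1}x\circ\chi(t),\qquad t=\eta\theta\,\bar x\circ z,
$$

which gives the first bound.

The second follows from $\Delta z=A(x)\Delta a+T(a(x'))\Delta x$ and $\|(P_x-P_{x'})u\|\le\|u\|_\infty\|\Delta x\|$.

For the third, (5) and $\|z\|\le\varepsilon\sqrt N$ give $|\Delta\theta|\,\|z\|\le\varepsilon\|\Delta a\|$ at either point. Hence $\|\Delta t\|$ and $\|\Delta(P_xz)\|$ are $O(\|\Delta a\|+\varepsilon\|\Delta x\|)$. The formula for $q$ yields

$$
\|\Delta q\|\lesssim\rho\|\Delta(P_xz)\|+\varepsilon\|\Delta a\|+\varepsilon^2\|\Delta x\|+\varepsilon\|\Delta t\|,
$$

and the claim follows. ∎

To follow the sidelobes, we use the symmetric real-bilinear map $\beta(x,u)=A(x)^Hu+A(u)^Hx$. It satisfies

$$
\|\beta(x,u)\|\le2\|A(x)\|\,\|u\|,\qquad
s(x)-s(x')=\beta\Big(\frac{x+x'}2,\,x-x'\Big). \tag{6}
$$

The maps $s$, $a$, and $\beta$ take values in $\mathcal A=\{b\in\mathbb C^\Lambda:b_{-k}=\bar b_k\}$. For $b\in\mathcal A$ the matrix $T(b)$ is Hermitian, so $\langle b,\beta(x,u)\rangle=2\langle A(x)b,u\rangle$. Thus, for $x\in\mathcal C$, the operator $b\mapsto\beta(x,J_xb)$ is self-adjoint on $\mathcal A$. Its quadratic form is $b^HH(x)b-\operatorname{Re}(b^TQ(x)b)$, where

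$$
H(x)=A(x)^HA(x),\qquad Q(x)=A(x)^T\operatorname{Diag}(\bar x^2)A(x).
$$

Consequently,

$$
\|\beta(x,J_xb)-b\|\le\big(\|H(x)-I\|+\|Q(x)\|\big)\|b\|,\qquad b\in\mathcal A. \tag{7}
$$

## IV. Concentration Bounds via Symmetry

Let $\xi$ be uniform on $\mathcal C$. Put

$$
p=13\log(\kappa N),\qquad \sigma=\sqrt{\rho p},\qquad [Z]_p=(\mathbb E\|Z\|^p)^{1/p},
$$

and assume $\sigma\le1$, so that $\rho\le\sqrt\rho\le\sigma$. By Markov's inequality, $\|Z\|\le e[Z]_p$ except with probability at most $e^{-p}$.

### A. Equivariant Extension

Let $W=\operatorname{Diag}(e^{2\pi jn/N})_{n=1}^N$ and $\widetilde W=\operatorname{Diag}(e^{2\pi jk/N})_{k\in\Lambda}$. The group $\Gamma=\mathbb Z_2\times\mathbb Z_N$ acts on $\mathbb C^N$ by $x\mapsto\pm W^mx$, and on $\mathbb C^\Lambda$ by $b\mapsto\widetilde W^mb$. Neither action fixes a nonzero vector. A map is *equivariant* if it commutes with these actions.

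We have $A(Wx)=WA(x)\widetilde W^H$ and $T(\widetilde Wb)=WT(b)W^H$. Replacing $x$ by $Wx$ replaces $\mu_m$ by $\mu_{m-2}$, so $\lambda_u$ is invariant. It follows that $a$, $z$, $v$, $q$, and the update (4) are equivariant. The norms of $A(x)$, $T(b)$, $H(x)-I$, and $Q(x)$ are invariant.

**Lemma 3.** *Let $\Omega\subseteq\mathcal C$ be invariant. Every equivariant $L$-Lipschitz map from $\Omega$ to $\mathbb C^N$ or $\mathbb C^\Lambda$ has an equivariant $L$-Lipschitz extension $Y$ to $\mathcal C$, and $\mathbb EY(\xi)=0$. A bound $\|Y\|_\infty\le1$ can be preserved.*

*Proof:* By Kirszbraun's theorem [12], a Lipschitz map from a subset of one Euclidean space to another extends with the same constant. Project this extension onto the unit polydisc if required, and call it $Y_0$. Then take $Y(x)=|\Gamma|^{-1}\sum_{g\in\Gamma}g^{-1}Y_0(gx)$. The law of $\xi$ is invariant, so $\mathbb EY(\xi)$ is fixed by $\Gamma$ and must vanish. ∎

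Concentration for functions that are Lipschitz only on a subset is an established technique; see [13]. The role of symmetry here is to identify the mean.

### B. Moment Bounds

We use three standard facts about standard Gaussian vectors $g$ and $h$.

**(G1)** For a real-linear map $M$ and any seminorm $\phi$, $[\phi(Mg)]_p\le\|M\|\,[\phi(h)]_p$. Indeed, $\|M\|h$ is distributed as $Mg$ plus an independent centered Gaussian vector, so Jensen's inequality applies.

**(G2)** For fixed matrices $M_i$ with both dimensions at most $2N$,

$$
\Big[\sum_ig_iM_i\Big]_p\lesssim\sqrt{p\tau},\qquad
\tau=\max\Big\{\Big\|\sum_iM_iM_i^H\Big\|,\Big\|\sum_iM_i^HM_i\Big\|\Big\}\le\sum_i\|M_i\|^2.
$$

This follows by integrating the tail bound $4Ne^{-t^2/(2\tau)}$ of [14, Theorem 1.5]. Complex Gaussian coefficients change only the constant.

**(G3)** $[Mg]_p\lesssim\|M\|_F+\sqrt p\,\|M\|$, by Gaussian concentration.

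**Lemma 4.** *Let $Y$ be an $L$-Lipschitz map from $\mathcal C$ to a Euclidean space, and let $F$ be a real polynomial map from that space to a finite-dimensional normed space. With $h$ standard Gaussian and independent of $\xi$,*

$$
[F(Y(\xi))-\mathbb EF(Y(\xi))]_p\lesssim L\,[DF(Y(\xi))h]_p.
$$

*Proof:* Write $\xi=\psi(g)$, where $\psi(g)=e^{2\pi j\Phi(g)}$ and $\Phi$ is the normal distribution function. The map $\psi$ is $\sqrt{2\pi}$-Lipschitz. The Maurey–Pisier inequality [15, Theorem 2.2] states that a Lipschitz map $G$ into a finite-dimensional normed space satisfies

$$
[G(g)-\mathbb EG(g)]_p\le\frac\pi2[DG(g)g']_p,
$$

where $g'$ is an independent copy of $g$. Apply it to the composition $G(g)=F(Y(\psi(g)))$. Then use the chain rule and (G1), conditionally on $g$. ∎

**Lemma 5.**

1. *If $Y:\mathcal C\to\mathbb C^N$ is $L$-Lipschitz and $\mathbb EY(\xi)=0$, then $[A(Y(\xi))]_p\lesssim L$.*
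2. *$[H(\xi)-I]_p+[Q(\xi)]_p\lesssim\sigma$.*

*Proof:* This is proved in the Appendix. ∎

The next lemma is the key estimate. It allows arbitrary dependence between a sequence and the coefficients of the filter applied to it.

**Lemma 6.** *Let $X:\mathcal C\to\mathbb C^N$ and $b:\mathcal C\to\mathbb C^\Lambda$ be equivariant and $10$-Lipschitz, with $\|X\|_\infty\le1$. Evaluate both at $\xi$, and put $Z=T(b)X$. Then*

$$
[T(b)]_p+\big[\|Z\|_\infty\big]_p+[A(P_XZ)]_p\lesssim\sigma.
$$

*Proof:* Let $h\in\mathbb C^N$ and $h'\in\mathbb C^\Lambda$ be the Gaussian directions for $X$ and $b$ in Lemma 4. Since $\mathbb Eb=0$, that lemma and (G2) give $[T(b)]_p\lesssim[T(h')]_p\lesssim\sigma$.

For the second term, let $\Lambda_0=\{k\in\Lambda:1/n_k>\rho/p\}$, so that $|\Lambda_0|\le p$. Split $b=b^0+b^1$ into its parts on and off $\Lambda_0$, and put $\zeta=(\sum_{k\notin\Lambda_0}|b_k|^2/n_k)^{1/2}$. Lemma 4 for linear maps and (G3) give

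$$
[b^0]_p\lesssim\sqrt p,\qquad [\zeta]_p\lesssim\sqrt\rho+\sqrt p\sqrt{\rho/p}\lesssim\sqrt\rho.
$$

By (2), the contribution of $b^0$ to $[\|Z\|_\infty]_p$ is $O(\sigma)$.

The entry $(T(b^1)X)_n$ is odd in $\xi$, so it has mean zero. Its derivative in the direction $(h,h')$ is

$$
\sum_{k\notin\Lambda_0}n_k^{-1/2}\big(b_kh_{n-k}+h'_kX_{n-k}\big).
$$

Given $\xi$, this is Gaussian with standard deviation $O(\zeta+\sqrt\rho)$. Lemma 4 therefore gives $[(T(b^1)X)_n]_p\lesssim\sigma$. Taking the maximum over $n$ costs a factor $N^{1/p}\le e$.

The matrix $A(P_XZ)$ is also odd in $\xi$. Its derivative in the direction $h$ is $A(Mh)$, where

$$
Mh=P_XT(b)h-X\circ h\circ\bar Z,\qquad \|M\|\le\|T(b)\|+\|Z\|_\infty.
$$

The Appendix shows that $[A(h)]_p\lesssim1$. Hence (G1) and the two bounds just proved give $[A(Mh)]_p\lesssim\sigma$.

The derivative in the direction $h'$ is

$$
\frac12\sum_kh'_kA(V_kX)-\frac12\sum_k\overline{h'_k}\,A(X^2\circ V_k\bar X).
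$$

The vectors $V_kX$ and $X^2\circ V_k\bar X$ are odd, $O(n_k^{-1/2})$-Lipschitz functions of $\xi$. By Lemma 5, each coefficient matrix has $[\cdot]_p\lesssim n_k^{-1/2}$. Apply (G2) conditionally, and then the triangle inequality in $L^{p/2}$. This bounds $[\cdot]_p$ of the derivative by $O(\sqrt{p\rho})$, and Lemma 4 finishes the proof. ∎

## V. Convergence Analysis and Acceleration

### A. Convergence to a Global Minimizer

**Theorem 7.** *There are absolute constants $c,C>0$ with the following property. Suppose that*

$$
\rho\,(1+\log\kappa)^4\log(\kappa N)\le c. \tag{8}
$$

*Let $x^{(0)}$ have independent uniform phases. Generate $x^{(l)}$ by MWISL, for which $\eta=1/N$, or by the constant-step iteration (4). With probability at least $1-N^{-10}$, all of the following hold.*

1. *For every $l\ge0$,*
$$
(1-3\eta)f(x^{(l)})\le f(x^{(l+1)})\le(1-\eta/\kappa)f(x^{(l)}).
$$
2. *The iterates converge to a global minimizer $x^\star$, with $r_k(x^\star)=0$ for every $k\in\Lambda$, and*
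$$
\|x^{(l)}-x^\star\|_\infty\le C\nu\sqrt{\rho\log(\kappa N)}\;e^{-\eta l/(4\kappa)}.
$$
3. *Every other sidelobe satisfies $|r_k(x^\star)|\le C\sqrt{(N-k)\log(\kappa N)}$, $1\le k<N$.*

*Proof:* Regard $x^{(l)}$ as a function of $\xi=x^{(0)}$. Write $a^{(l)}=a(x^{(l)})$, and similarly for $s$, $z$, $v$, and $q$.

Put $\delta=B\sigma\nu$, where $B\ge1$ is an absolute constant fixed in Step 2. No implied constant below depends on $B$. We choose $c$ after $B$, so that $\delta\nu\le B\sqrt{13c}$ is as small as needed. Since $\rho\ge2/N$, we may also assume $N\ge12$.

*Decay profile.* Set

$$
t_l=\eta l,\qquad \gamma_l=\frac{e^{-t_l/(4\kappa)}}{1+t_l},\qquad
\omega_l=\max_{k\in\Lambda}\lambda_k(1-\eta\lambda_k)^l.
$$

We claim that

$$
\gamma_l\le2\gamma_{l+1},\qquad
\eta\sum_{i\ge0}\gamma_i\lesssim\nu,\qquad
\omega_l\le2\gamma_l,\qquad
\eta\sum_{i=0}^l\omega_{l-i}\gamma_i\lesssim\nu\gamma_l. \tag{9}
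$$

The first follows from $\eta\le1/2$, and the second by comparison with an integral. For $0\le u\le1$ we have $(1+t)ue^{-ut/2}\le2$. Thus $\omega_l\le2e^{-t_l/(2\kappa)}/(1+t_l)$, which gives the third. It also gives

$$
\omega_{l-i}\gamma_i\le2\gamma_l\,e^{-t_{l-i}/(4\kappa)}\Big(\frac1{1+t_{l-i}}+\frac1{1+t_i}\Big).
$$

By the rearrangement inequality, the sum over $i\le l$ is at most $4\gamma_l\sum_i\gamma_i$. This proves the fourth.

*Induction hypotheses.* By Lemma 5, for a suitable absolute $C_0$ the invariant set

$$
\Omega_0=\{\xi:\|H(\xi)-I\|+\|Q(\xi)\|\le C_0\sigma\}
$$

has probability at least $1-e^{-p}$. On this set, $\|J_\xi\|\le\|A(\xi)\|\le2$. We construct invariant Borel sets $\Omega_0\supseteq\Omega_1\supseteq\cdots$ with these properties:

- $(\mathrm L_l)$: On $\Omega_l$, the map $x^{(l)}$ is $10$-Lipschitz and $a^{(l)}$ is $10\gamma_l$-Lipschitz.
- $(\mathrm S_l)$: On $\Omega_{l+1}$, $\ \|T(a^{(l)})\|+\|z^{(l)}\|_\infty+\|A(v^{(l)})\|\le B\sigma\gamma_l$.

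By (6), $s^{(0)}$ is $4$-Lipschitz on $\Omega_0$. Hence $(\mathrm L_0)$ holds.

*Step 1: Consequences of $(\mathrm S_i)$ for $i<l$.* We work on $\Omega_l$. Summing the steps and using (9) gives $\|A(x^{(i)}-\xi)\|\lesssim\delta$, and so $\|A(x^{(i)})\|\le3$, for $i\le l$. For $i<l$, Lemma 2 now applies with $\varepsilon=B\sigma\gamma_i$ and gives $\|v^{(i)}\|_\infty\lesssim B\sigma\gamma_i$. Since $\|P_x-P_\xi\|\le\|x-\xi\|_\infty$, we obtain

$$
\|x^{(i)}-\xi\|_\infty+\|A(x^{(i)}-\xi)\|+\|J_{x^{(i)}}-J_\xi\|\lesssim\delta,\qquad i\le l. \tag{10}
$$

Let $m^{(i)}=(x^{(i)}+x^{(i+1)})/2$. By (6),

$$
s^{(i+1)}=s^{(i)}-\eta\,\beta(m^{(i)},v^{(i)}). \tag{11}
$$

For $i<l$, Lemma 2 and (10) give $v^{(i)}=J_\xi a^{(i)}+O(\delta\|a^{(i)}\|)$. By (6), (7), and (10), the vector $b=\beta(m^{(i)},v^{(i)})$ equals $a^{(i)}+O(\delta\|a^{(i)}\|)$. In particular, $\|b-a^{(i)}\|\le\|a^{(i)}\|/10$. Expanding the objective,

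$$
2f(x^{(i)})-2f(x^{(i+1)})=2\eta\langle a^{(i)},b\rangle-\eta^2\langle b,\lambda\circ b\rangle.
$$

As $\eta\le1/2$, the right side lies between $\eta\|a^{(i)}\|^2$ and $3\eta\|a^{(i)}\|^2$. Since $2f/\kappa\le\|a\|^2\le2f$, assertion 1 holds at every step $i<l$. Together with $2f(\xi)\le N^2$, this gives

$$
\|a^{(l)}\|\le Ne^{-t_l/(2\kappa)}. \tag{12}
$$

*Step 2: Construction of $\Omega_{l+1}$.* Assume $(\mathrm L_l)$, and $(\mathrm S_i)$ for $i<l$.

Suppose first that $t_l<4\kappa^2N$. Extend $x^{(l)}$ and $a^{(l)}/\gamma_l$ from $\Omega_l$ by Lemma 3, and apply Lemma 6 to the extensions. For an absolute $C_1$, the inequality

$$
\|T(a^{(l)})\|+\|z^{(l)}\|_\infty+\|A(P_{x^{(l)}}z^{(l)})\|\le C_1\sigma\gamma_l
$$

then defines an invariant subset $\Omega'\subseteq\Omega_l$ with $\mathbb P(\Omega_l\setminus\Omega')\le e^{-p}$.

By $(\mathrm L_l)$ and Lemma 2 with $\varepsilon=C_1\sigma\gamma_l$, the map $q^{(l)}$ is $O(\sigma\gamma_l)$-Lipschitz on $\Omega'$. Extend it by Lemma 3 and apply Lemma 5. For an absolute $C_2$, the invariant set

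$$
\Omega_{l+1}=\{\xi\in\Omega':\|A(q^{(l)})\|\le C_2\sigma\gamma_l\}
$$

satisfies $\mathbb P(\Omega_l\setminus\Omega_{l+1})\le2e^{-p}$. Property $(\mathrm S_l)$ holds if $B\ge C_1+C_2$.

Suppose next that $t_l\ge4\kappa^2N$, and take $\Omega_{l+1}=\Omega_l$. With $u=t_l/(4\kappa)\ge\kappa N$, we have $N(1+t_l)\le5u^2\le e^u$. Thus (12) gives $\|a^{(l)}\|\le\gamma_l$. By (2), the first two terms in $(\mathrm S_l)$ are each at most $\sigma\gamma_l$. Lemma 2 gives $\|v^{(l)}\|\lesssim\|z^{(l)}\|\le3\gamma_l$, so (2) bounds the third term by $O(\sigma\gamma_l)$.

We fix $B$ large enough for both cases.

*Step 3: Proof of $(\mathrm L_{l+1})$.* Take $\xi,\xi'\in\Omega_{l+1}$ and put $d=\|\xi-\xi'\|$. Let $\Delta$ denote differences between the two trajectories. Step 1 now gives (10) up to index $l+1$. For $i\le l$, Lemma 2, $(\mathrm L_i)$, and $(\mathrm S_i)$ imply

$$
\Delta v^{(i)}=J_\xi\Delta a^{(i)}+O(\delta\gamma_id). \tag{13}
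$$

In particular, $\|\Delta v^{(i)}\|\lesssim\gamma_id$ and $\|\Delta m^{(i)}\|\lesssim d$. By bilinearity and symmetry,

$$
\Delta\beta(m^{(i)},v^{(i)})=\beta(\xi,\Delta v^{(i)})+\beta\big(m^{(i)}(\xi)-\xi,\Delta v^{(i)}\big)+\beta\big(v^{(i)}(\xi'),\Delta m^{(i)}\big).
$$

The first term is $\Delta a^{(i)}+O(\delta\gamma_id)$ by (7) and (13). The second is $O(\delta\gamma_id)$ by (6) and (10). The third is $O(\delta\gamma_id)$ by (6) and $(\mathrm S_i)$. Hence (11) gives

$$
\Delta s^{(i+1)}=\Delta s^{(i)}-\eta\Delta a^{(i)}+\eta e^{(i)},\qquad \|e^{(i)}\|\lesssim\delta\gamma_id. \tag{14}
$$

Since $\Delta a=\lambda\circ\Delta s$, this recursion has the solution

$$
\Delta s^{(l+1)}=(1-\eta\lambda)^{l+1}\circ\Delta s^{(0)}+\eta\sum_{i=0}^l(1-\eta\lambda)^{l-i}\circ e^{(i)}. \tag{15}
$$

Multiply entrywise by $\lambda$, and use (9) and $\|\Delta s^{(0)}\|\le4d$. We get

$$
\|\Delta a^{(l+1)}\|\le(8+O(\delta\nu))\gamma_{l+1}d\le10\gamma_{l+1}d.
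$$

Next, summing (14) and substituting (15) gives

$$
\eta\sum_{i=0}^l\Delta a^{(i)}=\big(1-(1-\eta\lambda)^{l+1}\big)\circ\Delta s^{(0)}+O(\delta\nu d).
$$

The first term on the right has norm at most $4d$. By (13) and $\|J_\xi\|\le2$,

$$
\|\Delta x^{(l+1)}\|\le d+\Big\|\eta\sum_{i=0}^l\Delta v^{(i)}\Big\|\le(9+O(\delta\nu))d\le10d.
$$

This closes the induction.

*Step 4: Passage to the limit.* Let $\Omega=\bigcap_l\Omega_l$. Since $\eta\ge1/N$, at most $5\kappa^2N^2$ indices satisfy $t_l<4\kappa^2N$. Therefore

$$
\mathbb P(\Omega^c)\le(1+10\kappa^2N^2)e^{-p}.
$$

On $\Omega$, Step 1 gives assertion 1, so $f(x^{(l)})\to0$. It also gives

$$
\sum_{i\ge l}\|x^{(i+1)}-x^{(i)}\|_\infty\lesssim B\sigma\eta\sum_{i\ge l}\gamma_i\lesssim B\sigma\nu\,e^{-t_l/(4\kappa)},
$$

where we used $\gamma_{l+i}\le e^{-t_l/(4\kappa)}\gamma_i$. This proves assertion 2.

The limit $x^\star$ is equivariant and $10$-Lipschitz on $\Omega$. Extend it to $X$ with $\|X\|_\infty\le1$. For $1\le k<N$, the identity $r_k(WX)=e^{2\pi jk/N}r_k(X)$ shows that $\mathbb Er_k(X)=0$. Given $\xi$, the derivative $Dr_k(X)h$ is Gaussian with variance $O(N-k)$. Lemma 4 and $N^{1/p}\le e$ yield

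$$
\Big[\max_{1\le k<N}\frac{|r_k(X)|}{\sqrt{N-k}}\Big]_p\lesssim\sqrt p.
$$

Assertion 3 thus holds after discarding a further set of probability at most $e^{-p}$. The total failure probability is at most $(2+10\kappa^2N^2)(\kappa N)^{-13}\le N^{-10}$. ∎

For equal weights, the condition reduces to a count of the lags.

**Corollary 8.** *There is an absolute $c'>0$ such that the following holds for every nonempty $S\subseteq\{1,\dots,\lfloor N/2\rfloor\}$ with $|S|\le c'N/\log N$. Give the lags in $S$ equal weights and all other lags weight zero. With probability at least $1-N^{-10}$, randomly initialized MWISL converges to a unit-modulus sequence with*

$$
r_k=0\quad(k\in S),\qquad \max_{1\le k<N}|r_k|\lesssim\sqrt{N\log N}.
$$

*On the same event, for every $0<\epsilon<1$, the first index $l$ with $f(x^{(l)})\le\epsilon f(x^{(0)})$ satisfies*

$$
\tfrac14N\log(1/\epsilon)\le l\le\lceil2N\log(1/\epsilon)\rceil.
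$$

*Proof:* Here $\kappa\le2$ and $\rho\le4|S|/N$, so (8) holds. Also $f(x^{(0)})>0$ almost surely. Apply Theorem 7, using $1-3/N\ge e^{-4/N}$ for $N\ge12$. ∎

The existence of a sequence with these zeros is part of the conclusion, and $S$ need not have any structure. As there are fewer than $N$ lags in all, the bound on $|S|$ is optimal up to a factor $O(\log N)$.

### B. Acceleration by a Longer Step

Slow convergence of MWISL was observed in [1], and tighter majorizers have been proposed to speed up such algorithms [4], [5]. The lower bound in Corollary 8 quantifies the slowness. The constant-step case of (4) is ordinary projected gradient descent, and Theorem 7 shows that it removes the factor $N$.

**Corollary 9.** *In the setting of Corollary 8, normalize $\max_kw_k(N-k)=1$ and iterate*

$$
x^+=e^{j\arg(2x-z(x))}
$$

*from independent uniform phases. With probability at least $1-N^{-10}$, the iterates converge to a sequence with the sidelobe properties in Corollary 8, and $f(x^{(l)})\le(3/4)^lf(x^{(0)})$ for all $l$. Relative accuracy $\epsilon\le1/2$ is reached in $O(N\log N\log(1/\epsilon))$ arithmetic operations.*

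*Proof:* Take $\eta=1/2$ and $\kappa\le2$ in Theorem 7. The vector $z(x)$ is computed with four FFTs of length $2N$, as in [1, Algorithm 1]. ∎

## VI. Conclusion

Under condition (8), we have strengthened the stationarity guarantee for MWISL to global optimality with high probability. The result includes a linear rate from the first iteration, matching iteration bounds for equal weights, and control of the unweighted sidelobes. A longer step attains the same guarantee in nearly linear time.

The constants have not been optimized, and we make no claim for short examples such as the one with $N=100$ and $K=40$ in [1]. The theorem does not cover the full ISL, whose minimum is positive because $|r_{N-1}|=1$. We have also not analyzed the diagonal and SQUAREM variants of [1]. Whether random initialization succeeds for a number of lags proportional to $N$ is left open.

## Appendix: Proof of Lemma 5

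Let $h$ be standard Gaussian in $\mathbb C^N$. Write $A(h)=\sum_mh_mE_m$, where $E_m=A(e_m)$ and $e_m$ is the $m$th coordinate vector. These real matrices satisfy

$$
\sum_mE_m^TE_m=I,\qquad \sum_mE_mE_m^T=\sum_kV_kV_k^T\preceq\rho I.
$$

*A product bound.* For a fixed $N\times2K$ matrix $M$ with columns $M_k$, we claim that

$$
[A(h)^TM]_p\lesssim\sqrt p\,\Big(\rho\|M\|^2+\sum_k\|A(M_k)\|^2\Big)^{1/2}. \tag{16}
$$

Apply (G2) with coefficients $E_m^TM$. One variance matrix is $M^H(\sum_mE_mE_m^T)M\preceq\rho M^HM$. The other is $\sum_kG_kG_k^H$, where $G_k$ has columns $E_m^TM_k$, $m=1,\dots,N$. The $(k',m)$ entry of $G_k$ is $(V_{-k'}M_k)_m$. So $G_k$ is $A(M_k)^T$ with its rows permuted, and (16) follows.

*Proof of assertion 1.* We bound $\alpha=[A(h)]_p$ in terms of itself, a device familiar from Rudelson's covariance estimate [16]. We have $\mathbb EH(h)=2I$. For an independent copy $h'$,

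$$
\|DH(h)h'\|\le2\,\|A(h')^T\overline{A(h)}\|.
$$

The columns of $\overline{A(h)}$ are $V_k\bar h$, and (G1) gives $[A(V_k\bar h)]_p\le\alpha/\sqrt{n_k}$. The Maurey–Pisier inequality also holds for polynomial maps of a Gaussian vector. Combining it with (16) and the triangle inequality in $L^{p/2}$, we obtain

$$
\alpha^2\le[H(h)]_p\le2+O(\sigma\alpha).
$$

Since $\alpha$ is finite and $\sigma\le1$, it follows that $[A(h)]_p\lesssim1$. Lemma 4 with $F=A$ now gives assertion 1.

*Proof of assertion 2.* Independence of the phases gives $\mathbb EH(\xi)=I$. It also gives $\mathbb EQ(\xi)=0$, because each entry of $Q(\xi)$ is a linear combination of terms $\bar\xi_n^2\xi_{n-k}\xi_{n-k'}$ with $k,k'\ne0$. By Lemma 4, it suffices to bound the derivatives.

Put $M=\overline{A(\xi)}$ and $M'=\operatorname{Diag}(\bar\xi^2)A(\xi)$. Then

$$
\begin{aligned}
\|DH(\xi)h\|&\le2\|A(h)^TM\|,\\
\|DQ(\xi)h\|&\le2\|A(h)^TM'\|+2\|A(\xi)^T\operatorname{Diag}(\bar\xi\circ\bar h)A(\xi)\|.
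\end{aligned}
$$

By assertion 1, $[M]_p=[M']_p=[A(\xi)]_p\lesssim1$. The columns $M_k$ and $M'_k$ are odd, $3n_k^{-1/2}$-Lipschitz functions of $\xi$. Assertion 1 therefore also gives $[A(M_k)]_p+[A(M'_k)]_p\lesssim n_k^{-1/2}$. Applying (16) conditionally on $\xi$ yields

$$
[A(h)^TM]_p+[A(h)^TM']_p\lesssim\sigma.
$$

The remaining matrix is $\sum_n\bar h_n\bar\xi_nu_n^Tu_n$, where $u_n$ is the $n$th row of $A(\xi)$. Since $\|u_n\|^2\le\rho$, both variance matrices in (G2) have norm at most $\rho\|A(\xi)\|^2$. This matrix also has $[\cdot]_p\lesssim\sigma$, which completes the proof. ∎

## References

[1] J. Song, P. Babu, and D. P. Palomar, "Sequence design to minimize the weighted integrated and peak sidelobe levels," arXiv:1506.04234, 2015.

[2] P. Stoica, H. He, and J. Li, "New algorithms for designing unimodular sequences with good correlation properties," *IEEE Trans. Signal Process.*, vol. 57, no. 4, 2009.

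[3] L. Zhao, J. Song, P. Babu, and D. P. Palomar, "A unified framework for low autocorrelation sequence design via majorization–minimization," *IEEE Trans. Signal Process.*, vol. 65, no. 2, 2017.

[4] Y. Li and S. A. Vorobyov, "Fast algorithms for designing multiple unimodular waveforms with good correlation properties," arXiv:1702.06821, 2017.

[5] S. P. Sankuru and P. Babu, "A fast iterative algorithm to design phase only sequences by minimizing the ISL metric," arXiv:2007.07873, 2020.

[6] X. Zhao, Z. Sui, Z. Liu, J. Wang, and Y. Wang, "Efficient design of flag sequence sets for delay-Doppler estimation via Riemannian optimization," arXiv:2611.17673, 2026.

[7] H. Torii, M. Nakamura, and N. Suehiro, "A new class of zero-correlation zone sequences," *IEEE Trans. Inf. Theory*, vol. 50, no. 3, 2004.

[8] S. Oymak and M. Soltanolkotabi, "Overparameterized nonlinear learning: Gradient descent takes the shortest path?" arXiv:1812.10004, 2018.

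[9] C. Ma, K. Wang, Y. Chi, and Y. Chen, "Implicit regularization in nonconvex statistical estimation: Gradient descent converges linearly for phase retrieval, matrix completion, and blind deconvolution," arXiv:1711.10467, 2017.

[10] Y. Chen, Y. Chi, J. Fan, and C. Ma, "Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval," arXiv:1803.07726, 2018.

[11] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, vol. 137, 2013.

[12] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, vol. 22, 1934.

[13] S. G. Bobkov, P. Nayar, and P. Tetali, "Concentration properties of restricted measures with applications to non-Lipschitz functions," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 2169, 2017.

[14] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

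[15] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math., vol. 1206, 1986.

[16] M. Rudelson, "Random vectors in the isotropic position," *J. Funct. Anal.*, vol. 164, 1999.
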